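# M-Best-Diverse Labelings for Approximately Submodular Energies: Many Labelings and Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kirillov et al. showed that $M$ diverse low-energy labelings of a submodular energy can be inferred jointly and exactly. We study energies that are given by a value oracle and violate each submodular inequality by at most $\varepsilon$.

For $n$ binary nodes and Hamming diversity of weight $\lambda$, we obtain additive error $\tilde O(\varepsilon n_*^{2/3})$ per labeling, where
$$n_*=\min\big\{n,\ \max\{1,\ n/M,\ (n\varepsilon/(\lambda M))^{3/4}\}\big\}.$$
Whenever $n_*$ exceeds a polylogarithmic threshold, this is optimal up to logarithmic factors for polynomially many queries. Diversity therefore makes inference more accurate. For $\lambda\ge\varepsilon$ and $M\ge n$ the error is $O(\varepsilon\log^5n)$, whereas a single labeling has worst-case error $\Omega(\varepsilon(n/\log n)^{2/3})$.

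For $k+1$ ordered labels and every diversity measure covered by Kirillov et al., we obtain error $\tilde O(\varepsilon\min\{(nk)^{2/3},n^{5/3}\})$, which for large $k$ grows only logarithmically in $k$. This is optimal up to logarithms for $k\le\sqrt n$. For larger $k$ our lower bound is $\tilde\Omega(\varepsilon n)$.

The algorithms are randomized. Their running time is polynomial in $n$, $k$, $M$ and the range of the objective divided by $\varepsilon$.

## 1 Introduction

A graphical model is often asked for several distinct hypotheses. Batra et al. [4] generate them one at a time, and Kirillov et al. [11] optimize all of them together. The subsequent paper [12] showed that for submodular energies the $M$ labelings may be taken ordered, which makes the joint problem tractable. It also applied the ordering to non-submodular energies, with good experimental results but no guarantee.

We ask how accurately the joint problem can be solved when submodularity holds only approximately. One would expect each of the $M$ labelings to inherit the error of MAP-inference, and that error to grow polynomially with the number of labels. Both expectations turn out to be wrong.

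**Our contributions.** Throughout, the energy has $n$ nodes, is given by a value oracle, and violates submodularity by at most $\varepsilon$ on every pair of labelings.

- For binary energies and Hamming diversity, we determine the optimal error as a function of $n$, $M$, $\lambda$ and $\varepsilon$, up to logarithmic factors and an additive polylogarithmic multiple of $\varepsilon$ (Theorems 1 and 3a). For $\lambda\ge\varepsilon$ and $M\le n$, the error per labeling is that of MAP-inference on only $n/M$ nodes.
- For multilabel energies, we give an error bound that depends only logarithmically on the number of labels (Theorem 2). It covers all diversity measures of [12].
- As a consequence, Lipschitz submodular functions on $[0,1]^n$ can be minimized with error nearly linear in the error of the oracle (Corollary 2).

The multilabel result is not tight for $k\gg\sqrt n$, where a gap between $n$ and $n^{5/3}$ remains. Running times are pseudo-polynomial in the range of the objective.

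**Related work.** For binary submodular energies, the joint problem with Hamming diversity is a parametric minimization [13]. We use the parameter values identified there.

Our notion of approximate submodularity is that of Chierichetti, Dasgupta and Kumar [8]. They obtain error $O(\varepsilon n^2)$ for a single binary labeling by passing to a nearby submodular function. For a submodular function with pointwise evaluation error $\varepsilon$, El Halabi and Jegelka [9] obtain $O(\varepsilon n)$, improving the tolerance of Blais et al. [6]. Belloni et al. [5] obtain $O(\varepsilon n)$ for approximately convex functions in $n$ dimensions.

Multilabel and continuous submodular minimization are usually handled through $nk$ binary variables [3, 18]. The bounds above then give $O(\varepsilon nk)$ at best. We know of no published bound that improves with $M$ or avoids polynomial growth in $k$.

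Our proofs borrow several ideas. Lemma 1 replaces the bubble sort in the proof of [12, Thm. 1] by a sorting network [1]. Lemma 2 matches the mean of an exponential family, as in the entropic barrier [7], and uses the samplers of [2, 5]. Lemma 3 uses the relaxation method for linear inequalities [15]. The lower bounds hide a random set, in the tradition of [10, 17].

**Organization of the paper.** Section 2 fixes the setting and collects known tools. Section 3 states the algorithmic results, Section 4 the lower bounds, and Section 5 concludes. The proofs are in the supplementary material.

## 2 Preliminaries

**Energy minimization.** Let $\mathcal V$ be a set of $n\ge2$ nodes with labels $\{0,\dots,k\}$, and put $N=nk$. We identify a labeling $y$ with the set $\{(v,\ell):1\le\ell\le y_v\}$ in the $N$-element universe $U$, and with its indicator vector. Node-wise minimum and maximum become $\cap$ and $\cup$. For $w\in\mathbb R^U$ we write $w(S)=\sum_{i\in S}w_i$.

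An energy $E$ is *$\varepsilon$-submodular* if all labelings $S,R$ satisfy
$$E(S\cup R)+E(S\cap R)\le E(S)+E(R)+\varepsilon. \tag{1}$$
Adding unary terms preserves (1). A function within $\eta$ of a submodular one is $4\eta$-submodular. In upper bounds we normalize $E(\emptyset)=0$.

**Joint computation of M-best-diverse labelings.** For $\lambda\ge0$ the objective is
$$E^M(\{y\})=\sum_{m=1}^ME(y^m)-\lambda\sum_{v\in\mathcal V}\Delta_v(y^1_v,\dots,y^M_v). \tag{2}$$
The *error* of an $M$-tuple is $(E^M(\{y\})-\min E^M)/M$. The minimum is over all tuples, ordered or not.

We call the diversity *admissible* if every $\Delta_v$ is permutation invariant and supermodular on ordered vectors. These are the hypotheses of [12, Thm. 2]. They include the *Hamming diversity*, where $\Delta_v$ counts the pairs $i<j$ with $y^i_v\ne y^j_v$.

**Model of computation.** An algorithm has value oracles and knows $\varepsilon>0$ and a bound $B\ge\varepsilon$ on $|E|$ and on all $\lambda|\Delta_v|$. We call a randomized algorithm *polynomial* if it uses $\mathrm{poly}(n,k,M,B/\varepsilon)$ queries and arithmetic operations. Its failure probability can be any prescribed inverse polynomial. The letters $c,C$ denote positive absolute constants, and $|x|$ is the Euclidean norm of a vector $x$.

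**Lovász extension.** For a nonnegative combination $x$ of labelings, let
$$\hat E(x)=\int_0^\infty E(\{i:x_i\ge t\})\,dt .$$
A maximal chain of labelings $\emptyset=P_0\subset\dots\subset P_N=U$ has a *greedy vector* $w$, defined by $w(P_i)=E(P_i)$. On the cone spanned by the chain, $\hat E(x)=w\cdot x$.

Let $\emptyset=Q_0\subseteq\dots\subseteq Q_J=U$ be any chain of labelings. Applying (1) to $R\cap Q_j$ and $Q_{j-1}$ and summing gives the *insertion inequality*
$$\sum_{j=1}^J\Big[E\big((R\cap Q_j)\cup Q_{j-1}\big)-E(Q_{j-1})\Big]\le E(R)+J\varepsilon. \tag{3}$$
In particular, every greedy vector satisfies $w(R)\le E(R)+N\varepsilon$.

**Known tools.**

- **(T1)** There are sorting networks on $K$ inputs with $O(K\log K)$ comparators [1].
- **(T2)** Let $\varphi$ be Lipschitz on a cube in $\mathbb R^m$ and within $1$ of a convex function. One can sample from the density proportional to $e^{-\varphi}$ up to total variation $\eta$, in time polynomial in $m$, the Lipschitz constant, the side length and $1/\eta$ [2, 5].
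- **(T3)** Let $z$ have density proportional to $e^{-\varphi(z)-|z|^2/2}$ on a cube, with $\varphi$ convex. For every unit vector $a$, the variable $a\cdot z$ has a log-concave density and variance at most $1$. It exceeds its mean by $t>0$ with probability at most $e^{-t^2/2}$ [14].
- **(T4)** On a convex compact set of diameter $D$, take $r$ projected steps $x_{t+1}=\Pi(x_t-Dg_t/(G\sqrt r))$ with arbitrary vectors $|g_t|\le G$. Then $\frac1r\sum_tg_t\cdot(x_t-x)\le DG/\sqrt r$ for every $x$ in the set [19].
- **(T5)** Let $f$ be $\varepsilon$-submodular on a sublattice of $2^U$ containing $\emptyset$ and $U$, with $|f|\le B$. Let $\bar S$ be the least member of the sublattice containing $S$. Then $f(\bar S)+2B|\bar S\setminus S|$ is $\varepsilon$-submodular on $2^U$.

Tool (T5) is the usual extension from ring families [16], and the usual proof applies. The function $f+2B|\cdot|$ is nondecreasing, $\overline{S\cup R}=\bar S\cup\bar R$, and $\overline{S\cap R}\subseteq\bar S\cap\bar R$.

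## 3 M-Best-Diverse Labelings for Approximately Submodular Problems

**Ordered $M$ solutions.** The first lemma bounds the cost of ordering.

**Lemma 1.** *Let $E$ be $\varepsilon$-submodular and let $\varepsilon_1=C_0\varepsilon\log(2N)$ for a suitable absolute constant $C_0\ge1$. For all weights $p_R\ge0$ on labelings,*
$$\hat E\Big(\sum_Rp_RR\Big)\le\sum_Rp_R\big(E(R)+\varepsilon_1\big).$$
*In particular, for permutation invariant node-wise diversity, some ordered $M$-tuple has error at most $\varepsilon_1$.*

**Many labelings.** A greedy vector is exactly tight on its chain, but can overestimate $E$ elsewhere by order $N\varepsilon$. The next lemma gives up some tightness in exchange for a much smaller overestimate.

**Lemma 2.** *Let $h:2^W\to\mathbb R$ be $\varepsilon$-submodular, with $h(\emptyset)=0$ and $|W|\le n$, and let $\rho\in[0,1]^W$. For some $\tau=O(\varepsilon\log^{3/2}n)$ with $\tau\ge\varepsilon$, a polynomial algorithm finds a vector $w$ of polynomially bounded norm such that*
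$$w(W)=h(W),\qquad w\cdot\rho\ge\hat h(\rho)-C\tau|W|,$$
$$w(R)\le h(R)+C\tau\sqrt{\min\{|R|,|W\setminus R|\}}\quad\text{for all }R\subseteq W .$$

We apply the lemma separately to groups of nodes with similar fractional labels. The overestimate is large only when the optimum moves many nodes far from their groups. In that case, the curvature of the diversity term pays for it. This leads to the *effective size*
$$n_*=\min\Big\{n,\ \max\Big\{1,\ \frac nM,\ \Big(\frac{n\varepsilon}{\lambda M}\Big)^{3/4}\Big\}\Big\}, \tag{4}$$
with $n_*=n$ when $\lambda=0$.

**Theorem 1.** *For binary $\varepsilon$-submodular energies and Hamming diversity, a polynomial algorithm finds an ordered $M$-tuple with error $O(\varepsilon n_*^{2/3}\log^5n)$. If $n_*=n$, in particular for $M=1$, the error is $O(\varepsilon n^{2/3}\log^{3/2}n)$.*

The guarantee also applies to the individual labelings on average. As in [13], put $\beta_m=\lambda(2m-1-M)$.

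**Corollary 1.** *In the setting of Theorem 1, let $\lambda\ge\varepsilon$ and $M\ge n$. The returned sets $S_1\supseteq\dots\supseteq S_M$ satisfy*
$$\frac1M\sum_{m=1}^M\Big[E(S_m)+\beta_m|S_m|-\min_S\big(E(S)+\beta_m|S|\big)\Big]=O(\varepsilon\log^5n).$$

By Theorem 3b below, any prescribed one of these $M$ problems has worst-case error $\tilde\Omega(\varepsilon n^{2/3})$.

**Many labels.** For labelings $P\subseteq Q$, a *corner* of $[P,Q]$ is a labeling that agrees at each node with $P$ or with $Q$. Minimizing over corners is a binary problem on $n$ nodes. Any labeling can be cut along a maximal chain into only $n+1$ corners, however long the chain is. This removes the polynomial dependence on $k$. Put
$$\delta(n,k)=\varepsilon\cdot\min\big\{N^{2/3}\log^{3/2}N,\ \ n^{5/3}\log^{3/2}n+n\log N\big\}.$$

**Lemma 3.** *Given an $\varepsilon$-submodular energy and a maximal chain $(P_i)$, a polynomial algorithm finds a vector $w$ of polynomially bounded norm such that*
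$$w(P_i)\ge E(P_i)-\varepsilon\ \text{ for all }i,\qquad w(R)\le E(R)+C\delta(n,k)\ \text{ for all labelings }R .$$

**Theorem 2.** *For $\varepsilon$-submodular energies with labels $\{0,\dots,k\}$, every $M\ge1$ and every admissible diversity, a polynomial algorithm finds an ordered $M$-tuple with error $O(\delta(n,k))$.*

**Corollary 2.** *Let $f:[0,1]^n\to\mathbb R$ be submodular and $K$-Lipschitz in the maximum norm. Suppose we can evaluate a fixed function within $\eta$ of $f$, where $0<\eta\le K$. A randomized algorithm running in time $\mathrm{poly}(n,K/\eta)$ finds $x$ with*
$$f(x)\le\min f+O\big(\eta\,[\,n^{5/3}\log^{3/2}n+n\log(nK/\eta)\,]\big).$$

For comparison, discretization with the linear bound of [9] gives $O(K/k+nk\eta)$, which is at best of order $\sqrt{nK\eta}$.

## 4 Lower Bounds

The bounds in this section count only oracle queries. They rest on one family of energies.

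**Lemma 4.** *Let $\Lambda\ge1$, and suppose $H=\min\{(N/\Lambda)^{2/3},n/\Lambda\}$ exceeds a sufficiently large constant. There are a fixed energy $E_0\ge0$ with $E_0(\emptyset)=E_0(U)=0$, a random labeling $R$, and $\varepsilon$-submodular energies $E_R\le E_0$ such that*
$$E_R(R)\le-c\,\varepsilon H,\qquad \Pr[E_R(S)\ne E_0(S)]\le Ne^{-2\Lambda}\quad\text{for each fixed labeling }S .$$
*All these energies are bounded by $O(\varepsilon N^2)$.*

**Theorem 3.** *Consider any randomized algorithm making at most $q\ge\max\{N,M\}$ queries. In each case below, there is an $\varepsilon$-submodular energy on which it has the stated error with probability at least $9/10$.*

*(a) For $k=1$, Hamming diversity, and all $M,\lambda$ with $n_*^{2/3}\ge C\log q$, the error is $\Omega(\varepsilon n_*^{2/3}/\log q)$.*

*(b) For $M=1$ and every $k$, the error is $\Omega(\varepsilon\min\{(N/\log q)^{2/3},\,n/\log q\})$, provided this minimum is at least $C$.*

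For polynomial $q$, part (a) matches Theorem 1 up to logarithms. Part (b) does the same for Theorem 2 at $M=1$ when $k\le\sqrt n$.

## 5 Conclusions

For approximately submodular binary energies, Hamming diversity reduces the error that inference must incur, and (4) gives the rate. For multilabel energies, the error need not grow polynomially with the number of labels.

Two limitations remain. The optimal exponent of $n$ for large $k$ is known only to lie between $1$ and $5/3$. Also, condition (1) is global, so a multilabel Potts model on a large grid usually has large $\varepsilon$. Our results therefore do not explain the Potts experiments of [12], and we make no claim of practical speed.

## References

[1] M. Ajtai, J. Komlós, E. Szemerédi. An $O(n\log n)$ sorting network. STOC 1983.

[2] D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. STOC 1991.

[3] F. Bach. Submodular functions: from discrete to continuous domains. Math. Programming, 2019.

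[4] D. Batra, P. Yadollahpour, A. Guzman-Rivera, G. Shakhnarovich. Diverse M-best solutions in Markov random fields. ECCV 2012.

[5] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing. arXiv:1501.07242.

[6] E. Blais, C. Canonne, T. Eden, A. Levi, D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. arXiv:1607.03938.

[7] S. Bubeck, R. Eldan. The entropic barrier. COLT 2015.

[8] F. Chierichetti, A. Dasgupta, R. Kumar. On additive approximate submodularity. arXiv:2010.02912.

[9] M. El Halabi, S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. ICML 2020.

[10] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.

[11] A. Kirillov, B. Savchynskyy, D. Schlesinger, D. Vetrov, C. Rother. Inferring M-best diverse labelings in a single one. ICCV 2015.

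[12] A. Kirillov, D. Schlesinger, D. Vetrov, C. Rother, B. Savchynskyy. M-best-diverse labelings for submodular energies and beyond. NIPS 2015.

[13] A. Kirillov, A. Shekhovtsov, C. Rother, B. Savchynskyy. Joint M-best-diverse labelings as a parametric submodular minimization. NIPS 2016.

[14] M. Ledoux. The Concentration of Measure Phenomenon. AMS, 2001.

[15] T. Motzkin, I. Schoenberg. The relaxation method for linear inequalities. Canad. J. Math., 1954.

[16] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J. Combin. Theory B, 2000.

[17] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput., 2011.

[18] B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. arXiv:1909.00171.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

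# Supplementary Materials

### Proof of Lemma 1

By homogeneity, assume $\sum p_R=1$. Among distributions with the given mean, $\sum p_RE(R)$ is minimized by one supported on at most $N+1$ labelings. We may assume $p$ is such a distribution.

Let $K=N(N+1)$. Make a list containing each $R$ exactly $\lfloor Kp_R\rfloor$ times, and let $Kx'$ be its sum. Pass the list through a network from (T1), with comparators $(S,R)\mapsto(S\cap R,S\cup R)$. The output is a chain with the same sum, so its total energy is $K\hat E(x')$. Each comparator adds at most $\varepsilon$. Hence
$$\hat E(x')\le\sum_R\frac{\lfloor Kp_R\rfloor}{K}E(R)+O(\varepsilon\log K).$$

For any $x$ in the cone of labelings, $s\mapsto\hat E(x+sR)$ is continuous and piecewise linear. Its slopes are values $w(R)$ of greedy vectors, so they are at most $E(R)+N\varepsilon$. Add the remaining weights one at a time. They total at most $(N+1)/K=1/N$, so they contribute at most $\varepsilon$ beyond their own energy. This proves the inequality.

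Sorting an $M$-tuple at every node preserves its diversity and gives total energy $\hat E(\sum_my^m)$. The second claim follows. ∎

### Proof of Lemma 2

Let $m=|W|\ge1$. Subtracting a multiple of $|R|$, we may assume $h(W)=0$. Extend $\hat h$ to $\mathbb R^W$ by $\hat h(x+t\mathbf 1)=\hat h(x)$. With $\varepsilon_1=C_0\varepsilon\log(2n)$, define
$$g(x)=\min\Big\{\sum_Rp_R(h(R)+\varepsilon_1):\ p\ge0,\ x-\sum_Rp_RR\in\mathbb R\mathbf 1\Big\}.$$
The algorithm never evaluates $g$. Lemma 1 and the decomposition of $x$ into level sets give
$$\hat h(x)\le g(x)\le\hat h(x)+\varepsilon_1(\max_ix_i-\min_ix_i).$$
The function $g$ is convex and positively homogeneous, and $g(\pm\mathbf 1)=0$. If $B_h$ bounds $|h|$, then $g(\pm e_i)\le B_h+\varepsilon_1$. So $g$ is Lipschitz with constant $L_g=\sqrt m(B_h+\varepsilon_1)$.

Put $L=6+\sqrt{2\ln(8n)}$ and $\tau=(2L+1)\varepsilon_1$. On the cube $[-L,L]^W$ define the probability densities
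$$\nu_w(z)\propto\exp\Big(\frac{w\cdot z-\hat h(\rho+z)}{\tau}-\frac{|z|^2}2\Big),\qquad \mu_w(z)\propto\exp\Big(\frac{w\cdot z-g(\rho+z)}{\tau}-\frac{|z|^2}2\Big).$$
On this cube $0\le(g-\hat h)(\rho+z)\le\tau$. Thus $\nu_w\le e\,\mu_w$, and (T2) applies to $\nu_w$.

*Step 1: centering.* We find $w$ with $|\mathbb E_{\nu_w}z|\le\zeta:=\min\{1,\tau/L_g\}$.

Let $A(\theta)$ be the logarithm of the normalizing integral of $\nu_{\tau\theta}$. Its gradient is $\mathbb E_\nu z$, and its Hessian has norm at most $mL^2$. The uniform average of $e^{\theta\cdot z}$ over the cube is at least $1$. So $A(0)-\inf A$ is at most the oscillation of $\hat h(\rho+z)/\tau+|z|^2/2$, which is polynomial.

Run gradient descent from $0$ with step $1/(mL^2)$, estimating gradients to accuracy $\zeta/8$ by sampling. Stop when the estimate has norm at most $\zeta/2$. Every earlier step decreases $A$ by at least $\zeta^2/(16mL^2)$. Hence the number of steps and the norms of all iterates are polynomial.

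*Step 2: the overestimate.* Fix this $w$, write $\mu=\mu_w$ and $\nu=\nu_w$, and let $b=\mathbb E_\mu z$. For a unit vector $a$, (T3) and $\nu\le e\mu$ give $|\mathbb E_\nu\,a\cdot(z-b)|\le\sqrt e$. Therefore $|b|\le1+\sqrt e<3$.

Let $p_i$ be the density of $z_i$ under $\mu$. By Chebyshev's inequality, $p_i\ge3/16$ somewhere in $[b_i-2,b_i+2]\subset[-5,5]$. Log-concavity then gives $p_i\ge\min\{3/16,p_i(L)\}$ on $[L-1,L]$. By (T3), this interval has mass at most $e^{-(L-4)^2/2}\le1/(8n)$. Hence $p_i(L)\le1/(8n)$, and likewise $p_i(-L)\le1/(8n)$.

Integrating $\partial_i\mu$ over the cube gives
$$w_i=\mathbb E_\mu\,\partial_ig(\rho+z)+\tau\big(b_i+p_i(L)-p_i(-L)\big).$$
Every gradient of $g$ satisfies $\nabla g\cdot y\le g(y)$ for all $y$. Thus
$$w=\bar w+\xi,\qquad \bar w\cdot y\le g(y)\ \text{ for all }y,\qquad|\xi|\le4\tau. \tag{5}$$
In particular, $\bar w(W)=0$ and $|w|\le L_g+4\tau$.

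*Step 3: tightness.* Let $x=\rho+z$ and $u(x)=g(x)-w\cdot x$. Homogeneity gives $x\cdot\nabla u=u$ almost everywhere. Integrating $\sum_i\partial_i(x_i\mu)$ gives
$$m-\frac{\mathbb E_\mu u}{\tau}-\mathbb E_\mu\,x\cdot z=\sum_i\big[(L+\rho_i)p_i(L)+(L-\rho_i)p_i(-L)\big]\ge0 .$$
Since $x\cdot z\ge-|\rho|^2/4$, we get $\mathbb E_\mu u\le5m\tau/4$.

By (5), the function $u+4\tau|x|$ is nonnegative. Also $\mathbb E_\mu|x|\le\sqrt m+\sqrt{m+9}$. Using $\nu\le e\mu$ and Jensen's inequality,
$$u(\mathbb E_\nu x)\le\mathbb E_\nu u\le e\,\mathbb E_\mu\big(u+4\tau|x|\big)=O(m\tau).$$
The function $u$ is $(2L_g+4\tau)$-Lipschitz and $|\mathbb E_\nu x-\rho|\le\zeta$. So $u(\rho)\le O(m\tau)$, which gives $w\cdot\rho\ge\hat h(\rho)-O(m\tau)$.

*Step 4: output.* Return the orthogonal projection $w'=\bar w+\xi'$ of $w$ onto $\mathbf 1^\perp$. This changes $w\cdot\rho$ by at most $4\tau\sqrt m$. Since $\xi'(W)=0$ and $|\xi'|\le4\tau$,
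$$w'(R)\le h(R)+\varepsilon_1+4\tau\sqrt{\min\{|R|,|W\setminus R|\}} .$$
For $R\in\{\emptyset,W\}$ we have $w'(R)=h(R)$. For every other $R$, the term $\varepsilon_1$ is absorbed into the last one. ∎

### Proof of Theorem 1

Put $\kappa=\lambda M$. Let $\psi$ interpolate $\kappa(t^2-t)$ linearly between multiples of $1/M$, and for $\rho\in[0,1]^{\mathcal V}$ let
$$\Phi(\rho)=\hat E(\rho)+\sum_v\psi(\rho_v).$$
An ordered tuple with average $\rho$ has $E^M/M=\Phi(\rho)$.

Conversely, given any $\rho$, take $S_m=\{v:\rho_v\ge(m-\theta)/M\}$ with $\theta$ uniform in $(0,1)$. This tuple has expected value $M\Phi(\rho)$, and we can try all its at most $n+1$ outcomes. Let $\rho^*$ be the average of a best ordered tuple. By Lemma 1, it suffices to find $\rho$ with $\Phi(\rho)-\Phi(\rho^*)$ within the claimed bound.

*The search direction.* Fix an integer $J\le n$ and put $t_j=1-j/J$. Given $\rho$, partition $\mathcal V$ into groups $W_1,\dots,W_J$ such that $\rho_v\in[t_j,t_j+1/J]$ on $W_j$. Let $P_j=W_1\cup\dots\cup W_j$. On each nonempty $W_j$, apply Lemma 2 to
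$$h_j(R)=E(P_{j-1}\cup R)-E(P_{j-1}),\qquad \rho^j_v=J(\rho_v-t_j).$$
Concatenate the results into $w$. Then $w(P_j)=E(P_j)$ for all $j$.

We have $\hat E(\rho)=\frac1J\sum_j[E(P_{j-1})+\hat h_j(\rho^j)]$, and the same identity holds for the linear function $w$. Therefore
$$w\cdot\rho\ge\hat E(\rho)-C\tau n/J. \tag{6}$$

Next, for every set $R$ and every index $i$,
$$w(R)\le E(R)+2\varepsilon+C\tau\sum_j\sqrt{|W_j\cap(R\triangle P_i)|}. \tag{7}$$
To see this, call $j$ *bad* if its summand is nonzero. Apply (3) to the chain formed by $P_0,P_i,P_J$ and the sets $P_{j-1},P_j$ for bad $j$. This chain has at most $2+2\cdot\#\{\text{bad }j\}$ steps. On a bad group, use Lemma 2. On any other step, $R$ contains all or none of the added nodes, so the term in (3) equals the $w$-weight of those it contains.

*Averaging over the labelings.* Let $R_m=\{v:\rho^*_v\ge m/M\}$. Apply (7) to $R_m$, taking for $P_i$ the union of the groups with $t_j\ge m/M$. Write $d_{m,j}$ for the resulting cardinalities. Then
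$$w\cdot\rho^*\le\hat E(\rho^*)+2\varepsilon+C\tau\,\Sigma,\qquad \Sigma=\frac1M\sum_{m,j}\sqrt{d_{m,j}}. \tag{8}$$
Since $d_{m,j}\le|W_j|$, we always have $\Sigma\le\sqrt{nJ}$.

For a sharper bound, put
$$s=\frac1J+\frac1M,\qquad r_v=\Big(|\rho_v-\rho^*_v|-\frac1M\Big)_+,\qquad D_j^2=\sum_{v\in W_j}r_v^2 .$$
Let $a=|t_j-m/M|$. Every node counted by $d_{m,j}$ has $r_v\ge a-s$. Thus $\sqrt{d_{m,j}}\le2D_j/a$ whenever $a\ge2s$.

For fixed $j$, at most $5sM$ values of $m$ have $a<2s$. Over the other values, $\sum_m1/a\le M(1+2\ln J)$. Hence
$$\Sigma\le5s\sqrt{nJ}+2(1+2\ln J)\sum_jD_j. \tag{9}$$

*Using the diversity term.* Let $\sigma_v$ be the slope of $\psi$ on a grid interval $[\alpha,\alpha+1/M]$ containing $\rho_v$. Since $\rho_v^*$ is a grid point,
$$\psi(\rho^*_v)-\psi(\rho_v)-\sigma_v(\rho^*_v-\rho_v)=\kappa(\rho_v^*-\alpha)(\rho_v^*-\alpha-1/M)\ge\kappa r_v^2 .$$
Together with (6) and (8), this gives
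$$\Phi(\rho)-\Phi(\rho^*)\le(w+\sigma)\cdot(\rho-\rho^*)+\mathcal E,\qquad \mathcal E=2\varepsilon+C\tau\Big(\frac nJ+\Sigma\Big)-\kappa\sum_jD_j^2. \tag{10}$$

Choose $J=\lceil n/n_*^{2/3}\rceil$. If $n_*=n$, the bound $\Sigma\le\sqrt{nJ}$ gives $\mathcal E\le O(\tau n^{2/3})$.

Otherwise $\kappa>0$. Insert (9) and maximize over each $D_j$ to get
$$\mathcal E\le O\Big(\varepsilon+\frac{\tau n}J+\tau\sqrt{\frac nJ}+\frac{\tau\sqrt{nJ}}M+\frac{J\tau^2\log^2n}{\kappa}\Big).$$
In this case (4) gives $n/M\le n_*$ and $n\varepsilon/\kappa\le n_*^{4/3}$. So each term is $O(\varepsilon n_*^{2/3}\log^5n)$.

Finally, run (T4) on $[0,1]^{\mathcal V}$ with directions $w+\sigma$. After polynomially many steps, the inner product in (10) averages at most $\varepsilon$. The best iterate has the required value. ∎

### Proof of Corollary 1

A node contained in $r$ of the sets contributes $\lambda(r^2-Mr)=\beta_1+\dots+\beta_r$ to (2). This is the least sum of $r$ of the numbers $\beta_m$. Hence
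$$E^M(S_1,\dots,S_M)\le\sum_m\big(E(S_m)+\beta_m|S_m|\big), \tag{11}$$
with equality when $S_1\supseteq\dots\supseteq S_M$. Apply the equality to the returned tuple and the inequality to the $M$ separate minimizers. Here $n_*=1$. ∎

### Proof of Lemma 3

Consider the linear system
$$w(R)\le E(R)+\varepsilon_1\ \text{ for all labelings }R,\qquad w(P_i)\ge E(P_i)\ \text{ for all }i. \tag{12}$$
If it were infeasible, Farkas' lemma would give $p,p'\ge0$ with $\sum p_RR=\sum p'_iP_i$ and
$$\sum p_R(E(R)+\varepsilon_1)<\sum p'_iE(P_i)=\hat E\Big(\sum p_RR\Big).$$
This contradicts Lemma 1. So (12) has a solution $w^*$. The constraints on the chain show that its coordinates are $O(B+\varepsilon_1)$ in absolute value.

Start from $w=0$. In each round, let $h=E-w$ and do the following.

1. Evaluate $h(P_i)$ for every $i$.
2. For every $i\le j$, approximately minimize $h$ over the corners of $[P_i,P_j]$. This is a binary $\varepsilon$-submodular problem, so Theorem 1 gives error $\delta_0=O(\varepsilon n^{2/3}\log^{3/2}n)$.
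3. If some $P_i$ or some returned corner violates its constraint in (12) by more than $\varepsilon$, project $w$ onto that half-space. Otherwise stop.

Each projection decreases $|w-w^*|^2$ by at least $\varepsilon^2/N$. Thus there are polynomially many rounds, and $|w|\le2|w^*|$ throughout. At termination $h(P_i)\le\varepsilon$ for all $i$, and $h\ge-(\varepsilon_1+\varepsilon+\delta_0)$ on every corner of every $[P_i,P_j]$.

Let $R$ be any labeling. A maximal chain visits every label of every node. For each node $v$, choose a member of the chain that agrees with $R$ at $v$. Sort these members as $Q_1\subseteq\dots\subseteq Q_n$, and put $Q_0=\emptyset$ and $Q_{n+1}=U$.

No label of $R$ lies strictly between the corresponding labels of $Q_{j-1}$ and $Q_j$. So $(R\cap Q_j)\cup Q_{j-1}$ is a corner of $[Q_{j-1},Q_j]$. Applying (3) to $h$ gives
$$h(R)\ge-(n+1)(\delta_0+\varepsilon_1+3\varepsilon).$$
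This is the second bound in $\delta(n,k)$.

For the first bound, replace step 2 by an approximate minimization of $h$ over all labelings. To do so, extend $h$ to $2^U$ by (T5), apply Theorem 1 with $N$ nodes, and take the closure of the result. At termination $h\ge-\varepsilon_1-\varepsilon-O(\varepsilon N^{2/3}\log^{3/2}N)$ everywhere. ∎

### Proof of Theorem 2

Ordered tuples are the down-sets of a partial order on $U\times\{1,\dots,M\}$. Their convex hull $\mathcal O$ is given by the bounds $0\le x\le1$ and the order inequalities, so we can project onto it in polynomial time. For $x=(x^1,\dots,x^M)\in\mathcal O$, let $F(x)$ be the average of $E^M$ over the level sets of $x$ at thresholds in $(0,1)$.

Choose a maximal chain of ordered tuples containing these level sets. By admissibility, $-\lambda\sum_v\Delta_v$ is submodular on ordered tuples. Normalize it to vanish at the empty tuple and let $d$ be its greedy vector. By (3) with $\varepsilon=0$, the vector $d$ is a lower bound on this function, and it is tight on the chain.

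For each $m$, obtain $w^m$ from Lemma 3, using a maximal chain that contains the level sets of $x^m$. Then $w^m\cdot x^m\ge\hat E(x^m)-\varepsilon$. For every ordered tuple $Y$, the vector $g=(w^1,\dots,w^M)+d$ therefore satisfies
$$F(x)-E^M(Y)\le g\cdot(x-Y)+M\big(\varepsilon+C\delta(n,k)\big).$$
Run (T4) with these directions and return the best level set of any iterate. Lemma 1 accounts for the restriction to ordered tuples. ∎

### Proof of Corollary 2

Restrict the oracle to the grid of spacing $1/k$, where $k=\lceil K/\eta\rceil$. It is $4\eta$-submodular there, and its range is at most $K+2\eta$. Restriction to the grid raises the minimum of $f$ by at most $\eta$. Apply Theorem 2 with $M=1$. ∎

### Proof of Lemma 4

Identify $\mathcal V$ with $\{1,\dots,n\}$ and number the element $(v,\ell)$ as $i=(\ell-1)n+v$. Each $P_p=\{1,\dots,p\}$ is then a labeling. Put $\rho_i=3/4-i/(2N)$. Draw independent uniform variables $\omega_v\in[0,1]$, and let $R$ contain $i=(v,\ell)$ when $\omega_v\le\rho_i$. This is also a labeling.

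Let $\gamma=\lceil4\Lambda^{2/3}N^{1/3}+2\Lambda k\rceil$. For a labeling $S$ and $1\le p\le N$, define
$$a_p=|S\setminus P_p|,\qquad c_p=|P_p\setminus S|,\qquad b_p=|S\setminus(P_p\cup R)|+|(P_p\cap R)\setminus S| .$$
With $p$ ranging over the multiples of $\gamma$ in $[1,N]$, set
$$F_0(S)=\sum_p\min\{a_p,c_p\},\qquad F_R(S)=\sum_p\min\{a_p,c_p,b_p-\gamma\}.$$

*$F_R$ is submodular.* Its $p$-th term is the minimum, over bits $\alpha\ge\alpha'$, of
$$(1-\alpha)|(S\cap R)\setminus P_p|+\alpha|(P_p\cap R)\setminus S|+(1-\alpha')|S\setminus(P_p\cup R)|+\alpha'|P_p\setminus(S\cup R)|-\gamma(\alpha-\alpha').$$
This expression is a directed cut function plus a linear term in $(S,\alpha,\alpha')$. Partial minimization over a sublattice preserves submodularity.

*$F_R$ is usually close to $F_0$.* Fix $S$ and $p$, and put $\Gamma=\sum_{i\in S\triangle P_p}|i-p|$. Since $\rho_p\in[1/4,3/4]$,
$$\mathbb E\,b_p=(1-\rho_p)a_p+\rho_pc_p+\frac\Gamma{2N}\ge\min\{a_p,c_p\}+\frac{|a_p-c_p|}4+\frac\Gamma{2N}.$$

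Let $d_v$ be the number of elements of node $v$ in $S\triangle P_p$. The elements have distinct numbers, so $\sum_vd_v\le1+2\sqrt\Gamma$. Those of one node lie on one side of $p$ and are spaced $n$ apart, so $\sum_vd_v(d_v-1)\le2\Gamma/n$.

The nodes contribute independently to $b_p$, and the contribution of $v$ lies in $[0,d_v]$. By Hoeffding's inequality, with probability at least $1-e^{-2\Lambda}$,
$$\mathbb E\,b_p-b_p\le\Big(\Lambda\sum_vd_v^2\Big)^{1/2}\le\sqrt\Lambda+\sqrt{2\Lambda}\,\Gamma^{1/4}+\sqrt{2\Lambda\Gamma/n}\le\gamma+\frac\Gamma{2N}.$$
The last step uses
$$\sqrt{2\Lambda}\,\Gamma^{1/4}\le\frac\Gamma{4N}+3\Lambda^{2/3}N^{1/3},\qquad \sqrt{2\Lambda\Gamma/n}\le\frac\Gamma{4N}+2\Lambda k .$$

Now $a_p-c_p=|S|-p$. So with probability at least $1-Ne^{-2\Lambda}$,
$$F_0(S)-F_R(S)\le\sum_p\Big(2\gamma-\frac{\big||S|-p\big|}4\Big)_+\le32\gamma,$$
because at most $16$ terms are nonzero.

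*The energies.* Define
$$E_0=\frac{\varepsilon}{64\gamma}F_0,\qquad E_R=\frac\varepsilon{64\gamma}\min\{F_0,\ F_R+32\gamma\}.$$
The minimum lies between $F_R$ and $F_R+32\gamma$, so $E_R$ is $\varepsilon$-submodular. On the event above, $E_R(S)=E_0(S)$.

At $S=R$ every $b_p$ vanishes. Hence $E_R(R)\le-\frac{\varepsilon}{64}(N/\gamma-33)$. Finally $N/\gamma\ge H/7$, which gives the claim for large $H$. ∎

### Proof of Theorem 3

Let $\Lambda=2\ln(2q)$.

*(b)* Fix the algorithm's random choices and run it on $E_0$. By Lemma 4 and a union bound, with probability at least $9/10$ over $R$, the energies $E_R$ and $E_0$ agree on all its queries and on its output. The run on $E_R$ is then identical and returns a labeling of nonnegative energy, while $\min E_R\le-c\varepsilon H$. Averaging over the random choices gives one $R$ with the claimed property.

*(a)* We place a separate hard instance at each block of consecutive parameters $\beta_m$. For a small constant $c'\le1$, put
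$$n'=\max\{n/M,\ c'n_*/\sqrt\Lambda\},\qquad b=\lfloor Mn'/n\rfloor,\qquad G=\lfloor M/b\rfloor,\qquad s=\lfloor n'/2\rfloor .$$
Then $1\le b\le M$, $Gb\ge M/2$ and $Gs\le n$.

Choose disjoint sets $V_1,\dots,V_G$ of $s$ nodes each. The energy will not depend on the remaining nodes. Their contribution to (2) can be optimized separately, so we omit them.

On each $V_g$, take a binary energy $E^g$ with hidden set $R_g$ from Lemma 4. The hypothesis on $n_*$ makes the lemma applicable, and
$$E^g(R_g)\le-\delta_1,\qquad \delta_1=c\,\varepsilon(s/\Lambda)^{2/3}=\Omega(\varepsilon n_*^{2/3}/\Lambda).$$

We claim that
$$2\lambda(b-1)s\le\delta_1/2. \tag{13}$$
This is clear if $b=1$ or $\lambda=0$. Otherwise $n'=c'n_*/\sqrt\Lambda$ and $n_*>\max\{1,n/M\}$, so (4) gives $\lambda M/n\le\varepsilon n_*^{-4/3}$. Hence
$$2\lambda bs\le\lambda Mn'^2/n\le c'^{4/3}\varepsilon(n'/\Lambda)^{2/3},$$
which proves (13) for small $c'$.

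Consider the lattice of sets $S\cup V_{g+1}\cup\dots\cup V_G$ with $1\le g\le G$ and $S\subseteq V_g$. Two incomparable members differ within only one $V_g$. So $F(S)=\sum_gE^g(S\cap V_g)$ is $\varepsilon$-submodular on this lattice. Extend it to $\tilde F$ by (T5), using a bound valid for all choices of the $R_g$, and define
$$E(S)=\tilde F(S)-\sum_g\beta_{gb}\,|S\cap V_g| .$$

As in part (b), compare the run with one in which every $E^g$ is replaced by $E_0$. They differ on a query or an output set with probability at most $(q+M)ne^{-2\Lambda}<1/10$. When they agree, $\tilde F\ge0$ on all $M$ output sets. Minimizing the other terms of (2) node by node then shows that the output has value at least
$$A=s\sum_{m=1}^M\sum_{g=1}^G\min\{0,\ \beta_m-\beta_{gb}\}.$$

For comparison, take $S_m=R_g\cup V_{g+1}\cup\dots\cup V_G$ when $(g-1)b<m\le gb$, and $S_m=\emptyset$ when $m>Gb$. These sets are nested, so (11) holds with equality.

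For $m\le Gb$ we have $F(S_m)\le-\delta_1$, and the linear terms exceed the $m$-th term of $A$ by at most $2\lambda(b-1)s$. For $m>Gb$ the contribution is at most $0$, which is the $m$-th term of $A$. By (13),
$$\min E^M\le A-Gb\,\delta_1/2\le A-M\delta_1/4 .$$
The error is therefore at least $\delta_1/4$. Averaging again gives one fixed energy. ∎
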